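\documentclass[preprint]{elsarticle}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}
\title{Limits to linear convergence of an improved steepest descent method for multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Tang and Yang (arXiv:2311.08109) rescaled the Armijo step of the multi-objective steepest descent method in two ways. They proved R-linear convergence of the first algorithm on strongly convex problems and asked about the convergence and rate of the second, MSD-II. We determine how far their theorem extends to MSD-II for $m$ strongly convex $C^2$ objectives with bounded Hessians in $n\ge m$ variables. A sequence with a Pareto optimal limit point converges R-linearly on every problem if $m\le2$, and on almost every linear perturbation of every problem if $n\ge2m-3$. Both conditions are sharp. For $m\le n\le2m-4$, we construct an open set of problems, including quadratic ones, on which MSD-II approaches the Pareto set from every initial point, but from some initial points has an error of exact order $1/k$. For $m\ge3$ and any prescribed rate, we construct a smooth problem on which it can converge more slowly than that rate. When $n>m$, the slow initial points contain an open set in both constructions.
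\end{abstract}
\end{frontmatter}

\section{Introduction}

We begin with the minimization of a single smooth function $f:\R^n\to\R$. The steepest descent (SD) method moves from $x^k$ to $x^k-t_k\nabla f(x^k)$, where $t_k$ comes from a line search. A cheap way to modify it is to multiply $t_k$ by a parameter $\theta_k>0$. Raydan and Svaiter \cite{rs} drew this parameter at random, and Andrei \cite{andrei} computed it from one extra gradient. On a strongly convex quadratic, Andrei's choice reproduces the exact line search, so it converges linearly.

We now turn to the multi-objective problem
\begin{equation}\label{mop}
\min_{x\in\R^n}\ F(x)=(F_1(x),\ldots,F_m(x))^\top .
\end{equation}
Fliege and Svaiter \cite{fs} replaced the negative gradient by a common descent direction $v(x)$. The resulting multi-objective steepest descent (MSD) method and its proximal version are linearly convergent for smooth strongly convex objectives \cite{fvv,tfy}. Chen, Tang and Yang \cite{cty} proposed the iteration
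\[
x^{k+1}=x^k+\theta_kt_kv(x^k)
\]
with two rules for $\theta_k$. For the first rule, MSD-I, they showed that under strong convexity the iterates converge R-linearly to their Pareto optimal limit point \cite[Theorem 3.2]{cty}. The second rule, MSD-II, applies Andrei's formula to the weighted sum of objectives that defines $v(x^k)$. It performed best in their experiments, and they left its convergence and its rate as an open question \cite[Remark 4.1]{cty}.

Our aim is to find out when the theorem for MSD-I remains true for MSD-II. We say that $F$ has \emph{property} (L) if every MSD-II sequence with a Pareto optimal limit point converges R-linearly to that point. For strongly convex $C^2$ objectives with bounded Hessians and $n\ge m$, there are three cases.
\begin{enumerate}
\item[(i)] If $m\le2$, every problem has property (L).
\item[(ii)] If $m\ge3$ and $n\ge2m-3$, almost every linear perturbation of a given problem has property (L), but convergence can be arbitrarily slow on exceptional problems.
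\item[(iii)] If $n\le2m-4$, property (L) fails on an open set of problems, where the error can have exact order $1/k$. For $n>m$ this happens from an open set of initial points.
\end{enumerate}
Thus, for five quadratic objectives in six variables, sublinear convergence can survive all small perturbations of the data. On the problems in (iii), MSD-II still satisfies $\|v(x^k)\|\to0$ from every initial point, while MSD and MSD-I converge linearly.

The lower bounds of Sampaio \cite{sampaio} for strongly convex multi-objective problems are geometric, and the examples of Lucambio P\'erez and Prudente \cite{lp} concern the failure of conjugate gradient methods. Closer in spirit is the attraction of Newton-type methods to critical Lagrange multipliers \cite{is,iu}, where nonunique multipliers destroy superlinear convergence. Here they destroy linear convergence, although every weighted Hessian is positive definite. The generic statement in (ii) relies on a rank theorem of Hamada et al.\ \cite{hamada}, from which the condition $n\ge2m-3$ comes. Our examples are built on a periodic orbit of a rescaled iteration; such orbits were used for cyclic SD in \cite{lw}. The rescaling and the $1/k$ drift along a ray are familiar from maps tangent to the identity \cite{hakim}.

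Section \ref{s2} fixes the notation. Section \ref{s3} proves the positive results. Section \ref{s4} constructs the periodic orbit, and Sections \ref{s5} and \ref{s6} derive the two lower bounds from it. Section \ref{s7} lists what remains open.

\section{Preliminaries}\label{s2}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $JF$ for the Jacobian, and $\varLambda^m$ for the unit simplex. For $\lambda\in\R^m$, let $F_\lambda=\sum_i\lambda_iF_i$. Inequalities between symmetric matrices refer to the semidefinite order. We make the following assumption.
\begin{description}
\item[(A)] Each $F_i$ is $C^2$, and there are $0<a\le b$ with $aI\le\nabla^2F_i(x)\le bI$ for all $i$ and $x\in\R^n$.
\end{description}
This is assumption (A4) of \cite{cty}, imposed on all of $\R^n$ because MSD-II may leave the initial level set. Distances between problems are measured by
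\[
\|E\|_*=\|E(0)\|+\|JE(0)\|+\max_i\sup_x\|\nabla^2E_i(x)\| .
\]

Under (A), a point $\bar x$ belongs to the Pareto set $\mathcal P$ if and only if $\nabla F_\lambda(\bar x)=0$ for some $\lambda\in\varLambda^m$ \cite[Proposition 2.5]{hamada}. Such a $\lambda$ is a \emph{multiplier} of $\bar x$. The direction of \cite{fs} is
\begin{equation}\label{dual}
v(x)=-\nabla F_{\lambda(x)}(x),\qquad \lambda(x)\in\mathop{\rm argmin}_{\lambda\in\varLambda^m}\|\nabla F_\lambda(x)\| .
\end{equation}
The optimality conditions of \eqref{dual} give
\begin{equation}\label{kkt}
\ip{\nabla F_i(x)}{v(x)}\le-\|v(x)\|^2,\quad\text{with equality if }\lambda_i(x)>0 .
\end{equation}
Comparing $x$ with the minimizer of $F_{\lambda(x)}$ and with a nearest Pareto optimal point, we also get
\begin{equation}\label{eb}
a\dist(x,\mathcal P)\le\|v(x)\|\le b\dist(x,\mathcal P).
\end{equation}

Put $v^k=v(x^k)$ and $\lambda^k=\lambda(x^k)$, and fix $\rho\in(0,1)$. The MSD-II algorithm stops if $v^k=0$; we count this as linear convergence. Otherwise it backtracks from $1$ to a number $t_k\in(0,1]$ with $F_i(x^k+t_kv^k)\le F_i(x^k)-\rho t_k\|v^k\|^2$ for all $i$, and sets
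\begin{equation}\label{alg}
x^{k+1}=x^k+\alpha_kv^k,\qquad
\alpha_k=\theta_kt_k=\frac{t_k\|v^k\|^2}{\ip{\nabla F_{\lambda^k}(x^k+t_kv^k)-\nabla F_{\lambda^k}(x^k)}{v^k}} .
\end{equation}
Equivalently,
\begin{equation}\label{mean}
\frac1{\alpha_k}=\int_0^1\frac{\ip{\nabla^2F_{\lambda^k}(x^k+st_kv^k)v^k}{v^k}}{\|v^k\|^2}\,ds\in[a,b].
\end{equation}

\begin{remark}\label{scale}
All estimates below hold for arbitrary $t_k\in(0,1]$. For one fixed point argument we need a constant $t_k$, and this can be arranged by scaling. If $0<t\le\min\{1,2(1-\rho)/b\}$, the line search for the problem $tF$ always accepts $1$. The iterates for $tF$ are then those of \eqref{alg} for $F$ with $t_k\equiv t$. This iteration is continuous at every point where \eqref{dual} has a unique solution and $v\neq0$.
\end{remark}

\section{Linear convergence}\label{s3}

This section gives the cases in which property (L) holds. No bound on $b/a$ is needed.

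\begin{lemma}\label{local}
Assume (A). Let $\bar x\in\mathcal P$ have a unique multiplier or satisfy $JF(\bar x)=0$. Then $\bar x$ has a neighborhood $V$ such that every MSD-II sequence entering $V$ converges R-linearly to a point of $\mathcal P$.
\end{lemma}

\begin{proof}
\emph{Case 1: the multiplier $\bar\lambda$ is unique.} Every limit of $\lambda(x)$ as $x\to\bar x$ is a multiplier, so $\lambda(x)\to\bar\lambda$. Choose a ball $U$ around $\bar x$ and a neighborhood $N$ of $\bar\lambda$ in $\varLambda^m$ such that
\[
\nabla^2F_\lambda(x)\le\tfrac32\nabla^2F_{\lambda'}(x')\qquad(x,x'\in U,\ \lambda,\lambda'\in N).
\]
Let $V\ni\bar x$ be an open sublevel set of $F_{\bar\lambda}$, so small that $\lambda(x)\in N$ and $x+sv(x)\in U$ whenever $x\in V$ and $0\le s\le\max\{1,1/a\}$. For $x^k\in V$ and every $\lambda\in N$, \eqref{kkt} and \eqref{mean} yield
\[
F_\lambda(x^{k+1})\le F_\lambda(x^k)-\alpha_k\|v^k\|^2+\tfrac34\alpha_k\|v^k\|^2\le F_\lambda(x^k)-\frac{\|v^k\|^2}{4b}.
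\]
Taking $\lambda=\bar\lambda$ shows that the sequence stays in $V$. Fixing $\lambda=\lambda^k$ and summing over the steps $j\ge k$ gives
\[
R_k:=\sum_{j\ge k}\|v^j\|^2\le4b\bigl(F_{\lambda^k}(x^k)-\min F_{\lambda^k}\bigr)\le\frac{2b}a\|v^k\|^2 .
\]
Hence $R_{k+1}\le(1-a/(2b))R_k$. The claim follows from $\|x^{k+1}-x^k\|\le\|v^k\|/a$ and \eqref{eb}.

\emph{Case 2: $JF(\bar x)=0$.} Put $e=x^k-\bar x$, $H=\nabla^2F_{\lambda^k}(\bar x)$, $g=He$ and $\alpha=\|g\|^2/\ip{Hg}g$. By \eqref{mean}, $x^{k+1}-\bar x=e-\alpha g+o(\|e\|)$, uniformly in $\lambda^k$. The Cauchy--Schwarz inequality $\|g\|^4\le\ip{Hg}g\ip{H^{-1}g}g$ says that $\alpha\|g\|^2\le\ip eg$. Therefore
\[
\|e-\alpha g\|^2\le\|e\|^2-\alpha\ip eg\le(1-a/b)\|e\|^2,
\]
and a small ball around $\bar x$ serves as $V$.
\end{proof}

\begin{theorem}\label{pos}
Assume (A).
\begin{enumerate}
\item[\rm(i)] If $m\le2$, then $F$ has property {\rm(L)}.
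\item[\rm(ii)] If $m\ge3$ and $n\ge2m-3$, then $x\mapsto F(x)+Ex$ has property {\rm(L)} for Lebesgue almost every $E\in\R^{m\times n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $m=1$ the multiplier is unique. For $m=2$, two distinct multipliers force both gradients to vanish. So (i) follows from Lemma \ref{local}.

By \cite[Theorem 4.1]{hamada}, if $F$ is strongly convex and $C^2$, $n\ge m$ and $n>2m-4$, then for almost every $E$ the Jacobian of the perturbed problem has rank at least $m-1$ on its Pareto set. All multipliers are then unique, which proves (ii).
\end{proof}

\section{A cycle for two quadratic objectives}\label{s4}

Near a Pareto optimal point with a segment of multipliers, MSD-II can behave like a rescaled copy of itself on two quadratics. In this section we construct the two quadratics to be used.

\begin{definition}
A point $z$ is \emph{regular} for two strongly convex quadratics $\varphi_1,\varphi_2$ on $\R^d$ if $\nabla\varphi_1(z)\ne\nabla\varphi_2(z)$, $v(z)\ne0$, and both weights in \eqref{dual} are positive.
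\end{definition}

We take $\varphi_1=f_{\mu^-}$ and $\varphi_2=f_{\mu^+}$ from a family of quadratics $f_\mu=f+\mu D$ with Hessians $A_\mu=A+\mu B$. At a regular point $z$, put $\nu=\nabla D(z)$. The MSD-II map $T$ is given by
\begin{equation}\label{map}
g=\nabla f_\mu(z),\quad \ip g\nu=0,\quad \tau=\frac{\ip{A_\mu g}g}{\|g\|^2},\quad \sigma=\frac g\tau,\quad T(z)=z-\sigma,
\end{equation}
where the second equation determines $\mu\in(\mu^-,\mu^+)$. Regularity is an open condition, and these quantities are smooth in $z$ and in the data. Differentiation in a direction $\dot z$ gives
\begin{equation}\label{lin}
\begin{aligned}
\dot\mu&=-\frac{\ip{A_\mu\dot z}\nu+\ip g{B\dot z}}{\|\nu\|^2}, &\dot g&=A_\mu\dot z+\dot\mu\nu,\\
\dot\tau&=\frac{2\tau^{-1}\ip{(A_\mu-\tau I)\sigma}{\dot g}+\dot\mu\ip{B\sigma}\sigma}{\|\sigma\|^2},\qquad &T'(z)\dot z&=\dot z-\frac{\dot g-\dot\tau\sigma}\tau .
\end{aligned}
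\end{equation}

\begin{lemma}\label{cycle}
For every $d\ge2$, there are strongly convex quadratics $\varphi_1,\varphi_2$ on $\R^d$ for which $T$ has a cycle $z_0\mapsto z_1\mapsto z_2\mapsto z_0$ of regular points. All eigenvalues of $M=(T^3)'(z_0)$ have modulus greater than $2$ if $d=2$, and less than $1/2$ if $d\ge3$.
\end{lemma}

\begin{proof}
\emph{Case 1: $d=2$.} Let $f(z)=\frac12\ip{Az}z+\ip{(52,104)}z$ and $D(z)=\frac12\ip{Bz}z+\ip{(-26,13)}z$, where
\[
A=\begin{pmatrix}476&-72\\-72&18\end{pmatrix},\qquad B=\begin{pmatrix}26&-29\\-29&24\end{pmatrix}.
\]
The matrices $A_0$ and $A_{35}$ are positive definite, with determinants $3384$ and $7619$. So we can take $\mu^-$ slightly below $0$ and $\mu^+$ slightly above $35$. Substitution in \eqref{map} verifies the following cycle:
\[
\begin{array}{c|ccccc}
k&z_k&\mu_k&\tau_k&\sigma_k&\nu_k\\\hline
0&(1,0)&2&528&(1,0)&(0,-16)\\
1&(0,0)&0&52&(1,2)&(-26,13)\\
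2&(-1,-2)&35&35&(-2,-2)&(6,-6)
\end{array}
\]
By \eqref{lin}, the Jacobians $J_k=T'(z_k)$ are
\begin{gather*}
J_0=\frac1{4224}\begin{pmatrix}-16224&18109\\-6864&11880\end{pmatrix},\qquad
J_1=\frac1{4225}\begin{pmatrix}-6482&4408\\-31814&19216\end{pmatrix},\\
J_2=\frac1{315}\begin{pmatrix}-18297&8653\\-18927&8443\end{pmatrix},\qquad
N:=J_0J_2\approx\begin{pmatrix}-34.4956&9.4006\\-74.6018&30.7454\end{pmatrix}.
\end{gather*}
The matrix $J_1N$ has the same eigenvalues as $M$. Its trace is $\kappa_1\approx44.14$ and its determinant is $\kappa_2\approx-315.6$, so the eigenvalues are approximately $50.4$ and $-6.3$.

\emph{Case 2: $d=3$.} We stabilize the planar cycle with one extra variable $w$, in the manner of pole placement by feedback. Let $h_0,h_2,\beta$ be parameters and put $h_1=0$. Let $\ell_\mu$ be the affine function on $\R^2$ with $\ell_\mu(z_k)=(\mu-\mu_k)h_k$ for $k=0,1,2$. In particular, $\nabla\ell_0=(-2h_0,\ h_0+\frac{35}2h_2)$. With $K=\sqrt{264}$ and a small $\gamma>0$, consider the family
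\[
f_\mu(z)+\gamma w\ell_\mu(z)+\frac12\Bigl(52(1-\beta\gamma^2)+\frac{K\mu}\gamma\Bigr)w^2 .
\]
It is affine in $\mu$ and strongly convex for $\mu=0$ and $\mu=35$. Once $\gamma$ is fixed, $\mu^\pm$ can be chosen as before. The points $(z_k,0)$ form a regular cycle with the same $\mu_k$ and $\tau_k$, and with $\nu_k$ replaced by $(\nu_k,\gamma h_k)$.

By \eqref{lin}, the three Jacobians act as follows as $\gamma\to0$:
\begin{align*}
\text{at }z_2:&\quad(\dot z,\gamma W)\mapsto\bigl(J_2\dot z+O(\gamma),\ -KW+O(\gamma)\bigr),\\
\text{at }z_0:&\quad(\dot z,-KW)\mapsto\bigl(J_0\dot z+W\xi_0+O(\gamma),\ (W+O(\gamma))/\gamma\bigr),\\
\text{at }z_1:&\quad(\dot z,W/\gamma)\mapsto\bigl(J_1\dot z+W\xi_1+O(\gamma),\ \gamma(\beta W-\ip{\nabla\ell_0}{\dot z}/52)\bigr).
\end{align*}
To obtain $\xi_0$ and $\xi_1$, we record the limits of the coefficients of $W$ in \eqref{lin}:
\[
\begin{array}{c|ccc}
&\dot\mu&\text{planar part of }\dot g&\dot\tau\\\hline
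z_0&33h_0/16&(0,-33h_0)&559h_0/8\\
z_1&-(10h_0+27h_2)/130&(27h_2/5,\ 74h_2/5)&(3069h_2-30h_0)/325
\end{array}
\]
In both rows the third component of $\dot g$ has order $1/\gamma$. It contributes nothing to $\dot\tau$ at $z_0$, because $\ip{\nabla\ell_2}{\sigma_0}=0$. At $z_1$ it contributes $14h_2$, which is included in the table. Hence
\[
\xi_0=h_0\Bigl(\frac{559}{4224},\frac1{16}\Bigr),\qquad \xi_1=\frac{h_0(-30,-60)+h_2(1314,1328)}{16900}.
\]

Put $\xi=J_1\xi_0+\xi_1$. In the coordinates $(\dot z,W)$, the derivative of $T^3$ at $(z_2,0)$ tends to
\[
\begin{pmatrix}J_1N&\xi\\-\nabla\ell_0^\top N/52&\ \beta-\ip{\nabla\ell_0}{\xi_0}/52\end{pmatrix}.
\]
Choose $\beta$ so that the last entry is $-\kappa_1$. The characteristic polynomial is then
\begin{equation}\label{char}
s^3+\Bigl(\kappa_2-\kappa_1^2+\frac{Q_2}{52}\Bigr)s+\kappa_2\Bigl(\kappa_1-\frac{Q_1}{52}\Bigr),
\end{equation}
where, with the rational coefficients rounded to two decimals,
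\begin{align*}
Q_1&=\ip{\nabla\ell_0}{J_1^{-1}\xi}\approx-0.20h_0^2+0.85h_0h_2+9.26h_2^2,\\
Q_2&=\ip{\nabla\ell_0}{N\xi}\approx-7.77h_0^2-202.37h_0h_2-59.23h_2^2 .
\end{align*}
Take $(h_0,h_2)=(-t,1)$. Then $Q_1>0$ for $t\in[0,1]$ and $Q_2>0$ for $t\in[1,6]$, while $Q_2<0$ at $t=0$ and $Q_1<0$ at $t=6$. The rounding affects none of these signs.

Since $\kappa_1$ and $\kappa_1^2-\kappa_2$ are positive, some $t\in(0,6)$ satisfies $Q_1/\kappa_1=Q_2/(\kappa_1^2-\kappa_2)$. This common value is positive, because at least one of $Q_1,Q_2$ is. Rescaling $(h_0,h_2)$ makes it equal to $52$, and \eqref{char} becomes $s^3$. For small $\gamma$, the spectral radius of $M$ is therefore less than $1/2$.

\emph{Case 3: $d>3$.} Add $26\|w'\|^2$, with $w'\in\R^{d-3}$, to both functions of Case 2. The new variables decouple in \eqref{lin}, and the step at $z_1$ multiplies them by $1-52/\tau_1=0$.
\end{proof}

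We fix this construction. After translating $z$ and dropping constants, the two functions are
\begin{equation}\label{pair}
\varphi_1(z)=\tfrac12\ip{H_1z}z,\qquad\varphi_2(z)=\tfrac12\ip{H_2(z-c)}{z-c}
\end{equation}
for some $c=c^*$. Let $T_c$ be the MSD-II map of \eqref{pair}. It satisfies $T_{sc}(sz)=sT_c(z)$ for $s>0$. Since $1$ is not an eigenvalue of $M$, we have $c^*\ne0$, and the cycle continues smoothly to a regular cycle $z_k(c)$ for $c$ near $c^*$. Define
\[
S(c)=\sum_{k=0}^2\sigma_k(c)\sigma_k(c)^\top .
\]
The next lemma will allow us to steer the iterates toward a chosen ray.

\begin{lemma}\label{imm}
The derivative $S'(c^*)$ is injective.
\end{lemma}

\begin{proof}
Let dots denote derivatives along a direction $\dot c$ with $\dot S=0$, and read indices modulo $3$. The matrix $X=(\sigma_0,\sigma_1,\sigma_2)$ has kernel spanned by $\mathbf1=(1,1,1)^\top$. Moreover, $\dot X\mathbf1=0$ and $\dot XX^\top+X\dot X^\top=0$.

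If $X^\top w=0$, then $\dot X^\top w$ lies in $\ker X$ and is orthogonal to $\mathbf1$, so it vanishes. Hence $\dot X=X\Omega$ for a $3\times3$ matrix $\Omega$ with zero row and column sums. From $X(\Omega+\Omega^\top)X^\top=0$, the matrix $\Omega$ is skew-symmetric. Thus $\dot\sigma_k=\frac t2(\sigma_{k+1}-\sigma_{k-1})$ for some $t\in\R$. For any quadratic form $Q$, the derivative of $Q(\sigma_k)$ is consequently $t(Q(\sigma_{k-1})-Q(\sigma_{k+1}))$.

We apply this to $L_k=\|\sigma_k\|^2$, $U_k=\ip{A\sigma_k}{\sigma_k}$ and $V_k=\ip{B\sigma_k}{\sigma_k}$, where $A+\mu B$ is the Hessian of the family on $\R^d$. For every $d$, their values at $c^*$ are
\[
L=(1,5,8),\qquad U=(476,260,1400),\qquad V=(26,6,-32).
\]
By \eqref{map}, $\ip{\nabla f_\mu(z_k)}{\sigma_k}=\tau_kL_k=U_k+\mu_kV_k$ for all $\mu$. We pair the identity $\nabla f_{\mu_k}(z_{k-1})=\tau_k\sigma_k+A_{\mu_k}\sigma_{k-1}$ with $\sigma_{k-1}$, and we also sum the increments of $f$ around the cycle. For $c$ near $c^*$, this gives
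\[
(\mu_k-\mu_{k-1})V_{k-1}=(U_k+\mu_kV_k)\frac{L_k+L_{k-1}-L_{k+1}}{2L_k},\qquad \sum_k(U_k+\mu_kV_k)=\frac12\sum_kU_k .
\]
Differentiating these four identities, we obtain
\begin{align*}
-21\dot\mu_0+8\dot\mu_2&=499t,&-65\dot\mu_0+68\dot\mu_1&=-430t,\\
-6\dot\mu_1+30\dot\mu_2&=-2927t,&13\dot\mu_0+3\dot\mu_1-16\dot\mu_2&=388t .
\end{align*}
Eliminating $\dot\mu_1$ and $\dot\mu_2$ leaves $4965\dot\mu_0=-328861t$ and $1777\dot\mu_0=-95538t$. So $t=0$, and all $\dot\mu_k$, $\dot\sigma_k$ and $\dot\tau_k$ vanish. The vectors $\dot z_k$ therefore have a common value $\dot z$.

Finally, $\tau_k\sigma_k=(1-\pi_k)H_1z_k+\pi_kH_2(z_k-c)$ with the distinct weights $\pi_k=(\mu_k-\mu^-)/(\mu^+-\mu^-)$. Differentiation gives $H_1\dot z=H_2(\dot z-\dot c)=0$, and so $\dot c=0$.
\end{proof}

\section{The first lower bound}\label{s5}

This section shows that the dimension condition in Theorem \ref{pos}(ii) is sharp. We place copies of the cycle at all small scales around a Pareto optimal point. One turn at scale $r$ will then change the scale only by an amount of order $r^2$.

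Let $m\ge3$ and $n=d+m-2$, and write $x=(z,y)\in\R^d\times\R^{m-2}$. For a $d\times(m-2)$ matrix $C$ with first column $c^*$, put
\[
\Phi_1(x)=\tfrac12\ip{H_1z}z+\tfrac12\|y\|^2,\qquad\Phi_2(x)=\tfrac12\ip{H_2(z-Cy)}{z-Cy}+\tfrac12\|y\|^2 .
\]
Suppose that $\bar F_3,\ldots,\bar F_m$ satisfy (A) and that their gradients at $0$ form a basis of $\{0\}\times\R^{m-2}$. For small $s>0$, the functions
\begin{equation}\label{lift}
\bar F_i=\frac{\Phi_i-s(\bar F_3+\cdots+\bar F_m)}{1-(m-2)s},\qquad i=1,2,
\end{equation}
satisfy (A) as well. We call such an $\bar F$ a \emph{lift}.

\begin{lemma}\label{rescale}
Let $\bar F$ be a lift. Suppose that $\|F^j-\bar F\|_*\to0$, $p^j\to0$, $\rank JF^j(p^j)=m-2$ and $0<r_j\to0$. Suppose also that $(x^j-p^j)/r_j\to(\zeta,y)$, where $\zeta$ is regular for \eqref{pair} with $c=Cy$. Let $g,\tau$ be given by \eqref{map} at $\zeta$.

Then, for large $j$, problem \eqref{dual} for $F^j$ at $x^j$ has a unique solution, and all its entries are positive. The corresponding direction and stepsize satisfy $v^j/r_j\to(-g,0)$ and $\alpha_j\to1/\tau$.
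\end{lemma}

\begin{proof}
By \eqref{lift}, $\Phi_i=\bar F_{\bar\lambda^i}$, where $\bar\lambda^i=(1-(m-2)s)e_i+s(e_3+\cdots+e_m)$. For large $j$, the last $m-2$ gradients of $F^j$ at $p^j$ are independent, so their span contains the first two. The vector $\nabla F^j_{\bar\lambda^i}(p^j)$ tends to zero, and is thus a combination of those gradients with coefficients tending to zero. Subtracting these coefficients and normalizing, we find $\lambda^{i,j}\to\bar\lambda^i$ with entries summing to $1$ and $\nabla F^j_{\lambda^{i,j}}(p^j)=0$. Consequently,
\[
r_j^{-1}\nabla F^j_{\lambda^{i,j}}(x^j)\to\nabla\Phi_i(\zeta,y),\qquad i=1,2 .
\]
Every $\lambda$ with entries summing to $1$ has a unique representation
\[
\lambda=(1-\pi)\lambda^{1,j}+\pi\lambda^{2,j}+r_j\sum_{i\ge3}\gamma_i(e_i-\lambda^{1,j}).
\]
The affine maps $(\pi,\gamma)\mapsto r_j^{-1}\nabla F^j_\lambda(x^j)$ converge to
\[
(\pi,\gamma)\mapsto(1-\pi)\nabla\Phi_1(\zeta,y)+\pi\nabla\Phi_2(\zeta,y)+\sum_{i\ge3}\gamma_i\nabla\bar F_i(0).
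\]
Since $\zeta$ is regular, this map is injective. Its value of least norm is $(g,0)$, attained at some $\pi\in(0,1)$.

The least squares solutions therefore converge, and the associated vectors $\lambda$ tend to $(1-\pi)\bar\lambda^1+\pi\bar\lambda^2$. All entries of this limit are positive, so for large $j$ these vectors are the unique solutions of \eqref{dual}. The limit of $\alpha_j$ follows from \eqref{mean}.
\end{proof}

As the lemma holds along all sequences, its conclusions are uniform on compact sets of regular $(\zeta,y)$. By Lemma \ref{cycle}, we can fix a norm $|\cdot|$ on $\R^d$ with $|Mu|\le|u|/2$ if $d\ge3$, and $|M^{-1}u|\le|u|/2$ if $d=2$.

\begin{lemma}\label{trap}
Let $\mathcal W$ be a metric space and $\mathcal B=\{u\in\R^d:|u|\le\epsilon\}$. Let $\Psi=(\Psi_1,\Psi_2):\mathcal W\times\mathcal B\to\mathcal W\times\R^d$ satisfy $|\Psi_2(w,u)-Mu|\le\epsilon/2$. If $d\ge3$, every orbit stays in $\mathcal W\times\mathcal B$. If $d=2$ and $\Psi$ is continuous, then for each $w_0\in\mathcal W$ there is a $u_0$ such that the orbit of $(w_0,u_0)$ stays there.
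\end{lemma}

\begin{proof}
The first claim is immediate. For the second, take any sequence $(u_k)\in\mathcal B^{\mathbb N}$ and define
\[
w_{k+1}=\Psi_1(w_k,u_k),\qquad \hat u_k=M^{-1}\bigl(u_{k+1}-\Psi_2(w_k,u_k)+Mu_k\bigr).
\]
Then $|\hat u_k|\le3\epsilon/4$, and $(u_k)\mapsto(\hat u_k)$ is continuous in the product topology. Since $\mathcal B^{\mathbb N}$ is compact and convex, the Schauder--Tychonoff theorem gives a fixed point. It satisfies $u_{k+1}=\Psi_2(w_k,u_k)$ for all $k$.
\end{proof}

\begin{theorem}\label{main}
Let $m\le n\le2m-4$. There is a quadratic problem with a $\|\cdot\|_*$-neighborhood in which every $C^2$ problem $F$ satisfies (A) and has the following properties.
\begin{enumerate}
\item[\rm(i)] From every initial point, the MSD-II sequence is bounded and $\sum_k\|v(x^k)\|^2<\infty$.
\item[\rm(ii)] There is a nonempty set of initial points, open if $n>m$, from which the sequence converges to some $\bar x\in\mathcal P$ with
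\[
\|x^k-\bar x\|=\Theta(1/k),\qquad\dist(x^k,\mathcal P)=\Theta(1/k),\qquad\|v(x^k)\|=\Theta(1/k).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the problem.} Put $d=n-m+2$, so that $2\le d\le m-2$. Split $y=(y',y'')$ with $y'\in\R^d$. Let $Cy=C'y'$, where $C'$ is invertible with first column $c^*$. For $\omega\in\R^{d-1}$ near $0$, write $T_\omega$, $z_k(\omega)$, $\sigma_k(\omega)$, $\tau_k(\omega)$ and $S(\omega)$ for the objects of Section \ref{s4} at $c=C'(1,\omega)$.

Fix $\varepsilon>0$ with $\nabla^2\Phi_i\ge2\varepsilon I$ for $i=1,2$, and set
\[
G(\omega)=\sum_{k=0}^2\bigl(\tau_k(\omega)-\varepsilon/2\bigr)\|\sigma_k(\omega)\|^2>0 .
\]
By homogeneity, the derivative of $S$ in the direction $c^*$ is $2S$. Lemma \ref{imm} thus shows that $S$ and its $d-1$ partial derivatives in $\omega$ are linearly independent at $\omega=0$. So there is a linear map $R$ from symmetric matrices to $\R^{d-1}$ with
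\begin{equation}\label{steer}
R(S(\omega))+G(\omega)\omega=-\omega+O(\|\omega\|^2).
\end{equation}
Define quadratic forms by $(q_2(z),\ldots,q_d(z))=R(zz^\top)$, and let $q_j=0$ for $j>d$. Let $\bar F$ be the lift of
\[
\bar F_3=y_1+\frac\varepsilon2\|x\|^2,\qquad\bar F_{j+2}=\bar F_3+\varepsilon'\bigl(y_j+q_j(z)\bigr),\quad 2\le j\le m-2 .
\]
Here $\varepsilon'>0$ and $s$ are so small that all Hessians of $\bar F$ are at least $0.9\varepsilon I$.

For $F$ near $\bar F$, all Hessians are at least $0.8\varepsilon I$, and $\nabla^2F_3\le1.2\varepsilon I$. By \eqref{kkt} and \eqref{mean},
\[
F_3(x^{k+1})\le F_3(x^k)-\|v^k\|^2/(4b).
\]
Since $F_3$ is strongly convex, this proves (i).

\emph{Step 2: points of rank $m-2$.} For $F$ near $\bar F$, put $Y_1=F_3$ and $Y_j=(F_{j+2}-F_3)/\varepsilon'$ for $j\ge2$. Split $Y=(Y',Y'')$ like $y$. When $F=\bar F$, the map $x\mapsto(z,Y(x))$ fixes $0$ and has derivative $I$ there. For nearby $F$ it is thus a $C^2$ chart on a fixed neighborhood of $0$, depending continuously on $F$.

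In this chart, $F_3,\ldots,F_m$ are independent linear functions of $Y$. So $\rank JF=m-2$ exactly where $\partial_zF_1=\partial_zF_2=0$. For $F=\bar F$, the linearization of these equations at $0$ is
\[
H_1z=0,\qquad H_2(z-C'Y')=0 .
\]
It is invertible in $(z,Y')$ and does not involve $Y''$. The implicit function theorem gives points $p(\eta)$ of rank $m-2$ with chart coordinates $(\hat z(\eta),\hat Y(\eta),\eta)$. The $C^1$ functions $\hat z,\hat Y$ and their derivatives tend to zero as $(F,\eta)\to(\bar F,0)$. If $d=m-2$, the variable $\eta$ is absent.

\emph{Step 3: one iteration.} Introduce coordinates $(r,\omega,\eta,\zeta)$, with $r>0$, by
\[
z=\hat z(\eta)+r\zeta,\qquad Y'=\hat Y(\eta)+r(1,\omega),\qquad Y''=\eta .
\]
Below, $o(1)$ refers to $(F,\eta,r)\to(\bar F,0,0)$. It is uniform for $\omega$ and $\zeta$ in fixed small neighborhoods of $0$ and of the cycle, respectively.

We have $x-p(\eta)=r((\zeta,1,\omega,0)+o(1))$, so Lemma \ref{rescale} applies. The step is $r((-\sigma,0)+o(1))$, where $\sigma=\zeta-T_\omega(\zeta)$, and equality holds in \eqref{kkt} for all objectives. Taylor's formula gives the increments
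\[
\Delta Y_1=-r^2\bigl((\tau-\varepsilon/2)\|\sigma\|^2+o(1)\bigr),\qquad\Delta Y_j=r^2\bigl(q_j(\sigma)+o(1)\bigr)\quad(j\ge2).
\]
In particular, $\eta$, $\hat z(\eta)$ and $\hat Y(\eta)$ change by $o(r^2)$. The new value of $\zeta$ is therefore $T_\omega(\zeta)+o(1)$, and
\[
\Delta r=\Delta Y_1+o(r^2),\qquad\Delta\omega=r\bigl(R(\sigma\sigma^\top)+(\tau-\varepsilon/2)\|\sigma\|^2\omega+o(1)\bigr).
\]

\emph{Step 4: three iterations.} Put $u=\zeta-z_0(\omega)$. Composing three steps and using \eqref{steer}, we obtain, for small $\omega$ and $u$,
\begin{align*}
r^+&=r-r^2\bigl(G(0)+O(\|\omega\|+|u|)+o(1)\bigr),\\
\omega^+&=(1-r)\omega+r\bigl(O(\|\omega\|^2+|u|)+o(1)\bigr),\\
\eta^+&=\eta+o(r^2),\\
u^+&=Mu+O\bigl(|u|(\|\omega\|+|u|)\bigr)+o(1).
\end{align*}
The constants in $O(\cdot)$ do not depend on $F$. Let
\[
\mathcal W=\{(r,\omega,\eta):r>0,\ r+\|\eta\|\le\delta',\ \|\omega\|\le\delta\},\qquad\mathcal B=\{|u|\le\delta^2\}.
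\]
First choose $\delta$ small, and then choose $\delta'$ and the neighborhood of $\bar F$ small. On $\mathcal W\times\mathcal B$ we then have $r^+>0$, $\|\omega^+\|\le\delta$, $|u^+-Mu|\le\delta^2/2$, and
\begin{equation}\label{drift}
\tfrac12G(0)r^2\le r-r^+\le2G(0)r^2,\qquad\|\eta^+-\eta\|\le r-r^+ .
\end{equation}
Thus Lemma \ref{trap} applies. If $n>m$, then $d\ge3$, and every orbit starting in the interior of $\mathcal W\times\mathcal B$ stays in $\mathcal W\times\mathcal B$. If $n=m$, we multiply the whole neighborhood of $\bar F$ by a small constant. By Remark \ref{scale} the iteration is then continuous, so some orbit stays.

Along such an orbit, \eqref{drift} shows that the increments of $1/r$ over three iterations lie between two positive constants. Hence $r_k=\Theta(1/k)$. It also shows that $\eta_k$ converges to some $\bar\eta$ with error $O(r_k)$, so $\|x^k-p(\bar\eta)\|=O(r_k)$. Finally, $\|v^k\|=\Theta(r_k)$ by Lemma \ref{rescale}, and (ii) follows from \eqref{eb}.
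\end{proof}

\begin{remark}
The neighborhood contains all small linear perturbations of its center, so the conclusion of Theorem \ref{pos}(ii) is false whenever $m\le n\le2m-4$. On these problems MSD-II satisfies the conclusion of \cite[Theorem 3.1]{cty}, namely $\|v(x^k)\|\to0$, but not that of \cite[Theorem 3.2]{cty}.
\end{remark}

\section{The second lower bound}\label{s6}

We now show that Theorem \ref{pos}(i) is sharp. With three objectives, the linear rate cannot be replaced by any other rate.

\begin{theorem}\label{slow}
Let $m\ge3$ and $n\ge3$, and let $\{\beta_k\}$ be a positive sequence tending to zero. There are a $C^\infty$ problem satisfying (A) and a nonempty set of initial points, open if $n\ge4$, from which MSD-II converges to a Pareto optimal point and
\[
\dist(x^k,\mathcal P)/\beta_k\to\infty .
\]
\end{theorem}

\begin{proof}
Repeating an objective changes neither the Pareto set nor the available weighted sums, so we may take $m=3$. Then $d=n-1$ and $y\in\R$.

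Choose positive integers $K_j$ with $\beta_k\le4^{-j}$ for all $k\ge K_j$. Let $h:\R\to\R$ be a $C^\infty$ function with small $C^2$ norm such that
\[
0<h(y)\le1/K_j\qquad\text{for }y\in[2^{-j-1},2^{-j}],\ j\ge0 .
\]
A sum of bump functions with rapidly decreasing coefficients will do. Let $\chi$ be a smooth compactly supported function equal to $\|z\|^2$ near $0$. Put
\[
Y(x)=y-h(y)\chi(z),\qquad F_3=\tfrac12(\Phi_1+\Phi_2)+Y .
\]
If $h$ is small enough, $F_3$ satisfies (A). Let $F$ be its lift. Then $0\in\mathcal P$ and $\rank JF(0)=1$.

Apply Lemma \ref{rescale} at $x=(y\zeta,y)$ with $p=0$ and $r=y\downarrow0$, where $\zeta$ is near the cycle. It gives $\Delta z=-y(\sigma+o(1))$ and equality in \eqref{kkt} for all objectives. Since $Y$ is a combination of $F_1,F_2,F_3$ whose coefficients sum to zero, $\ip{\nabla Y(x)}{v(x)}=0$. This is the exact identity
\[
\bigl(1-h'(y)\|z\|^2\bigr)\Delta y=2h(y)\ip z{\Delta z}.
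\]
So $\Delta y=-2h(y)y^2(\ip\zeta\sigma+o(1))$. As $h$ is Lipschitz, $h(y+\Delta y)=h(y)(1+O(y^2))$.

On the cycle, $2\sum_k\ip{z_k}{\sigma_k}=\sum_k\|\sigma_k\|^2=14$. With $u=\zeta-z_0$, three iterations therefore give
\[
y^+=y-h(y)y^2\bigl(14+O(|u|)+o(1)\bigr),\qquad u^+=Mu+O(|u|^2)+o(1).
\]
Apply Lemma \ref{trap} with a small ball $\mathcal B$ and then a small interval $\mathcal W=(0,\delta']$, using Remark \ref{scale} if $n=3$. We obtain the required set of initial points, along whose orbits
\[
13h(y)y^2\le y-y^+\le15h(y)y^2 .
\]
Since $h>0$ on $(0,1]$, it follows that $y_{3k}\downarrow0$ and $x^k\to0$.

Fix such an orbit and let $j$ be large. Because $y^+/y\to1$, the first value $y_{3k}\le2^{-j}$ is at least $\frac34 2^{-j}$. Inside $[2^{-j-1},2^{-j}]$, three iterations reduce $y$ by at most $15\cdot4^{-j}/K_j$. Hence $y_{3k}<2^{-j-1}$ implies $k\ge2^jK_j/60\ge K_j$.

If $2^{-j-2}\le y_{3k}<2^{-j-1}$, we conclude that $\beta_i\le4^{-j}\le16y_{3k}^2$ for all $i\ge k$. Thus $\beta_k=O(y_k^2)$. On the other hand, Lemma \ref{rescale} and \eqref{eb} give $\dist(x^k,\mathcal P)=\Theta(y_k)$, which proves the claim.
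\end{proof}

\begin{remark}
Taking $h$ to be a small positive constant and $\chi=\|z\|^2$, the same argument gives three strongly convex quadratics with error $\Theta(1/k)$ for every $n\ge3$.
\end{remark}

\section{Conclusion}\label{s7}

Under (A) and for $n\ge m$, property (L) holds for all problems exactly when $m\le2$. It holds for almost all linear perturbations of every problem exactly when $n\ge2m-3$. A general rate for MSD-II therefore needs more than strong convexity and convergence of the iterates. Uniqueness of the multiplier at the limit is a sufficient additional assumption.

Property (L) presupposes a Pareto optimal limit point, so Theorem \ref{pos} is not a global convergence theorem. Our examples are ill-conditioned and we have not estimated the size of their basins, so they do not conflict with the experiments in \cite{cty}. We do not know whether the slow initial points in Theorem \ref{main} can form an open set when $n=m$, or what the generic rate is when $m>n$.

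\end{document}
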